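# Minimax Prediction under a Lipschitz Type Condition Whose Difference Operator Is Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_k=f(k)+U_k$, $k=1,\dots,n$, with independent $N(0,\sigma^2)$ errors, and let $f(0)$ be the value to be predicted. We know only that $|p(S)f|\le c\sigma$ for *some* real, non-explosive difference operator $p(S)$ of order at most $s$ with $p(0)=1$. The numbers $c$ and $s$ are given. Put $\delta=c^{2/(2s+1)}$.

If $s\delta\le1$ and $n/\log n\ge s^2/\delta$, the minimax mean square error lies between two absolute multiples of $\sigma^2s\delta$. This is also its order for the single known operator $\Delta^s$. Admitting all the operators at once therefore costs neither a logarithm nor a factor growing with the order. For complex data and operators a logarithmic loss is unavoidable. A corresponding theorem is proved for smoothing, where explosive roots are allowed.

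## §0. Introduction.

Whoever extrapolates a trend must say something about its form. Takeuchi (1968) proposed to assume only a bound $|\Delta^sf|\le c\sigma$ on its differences of order $s=h+1$, and to minimize the largest mean square error among linear predictors. The errors he computed are of order $\sigma^2\delta$ for small $c$, where
$$\delta=c^{2/(2s+1)}.$$

This assumption still fixes a form, because it makes the trend locally a polynomial. A cycle of large amplitude violates it, and so does a large damped transient. Such series obey a condition of the same kind with another operator in place of $\Delta^s$. That operator contains the periods and the rates of damping, which are seldom known. We ask what is lost if it is left unspecified.

The problem of an unknown operator goes back to Nemirovski (1992). It was developed by Goldenshluger and Nemirovski (1997), Juditsky and Nemirovski (2010), Harchaoui et al. (2015), Ostrovskii et al. (2018) and, for exact recurrences, Ostrovskii (2024). Their bounds exceed those for a known operator by logarithmic factors and by factors that depend on the order. These works treat complex signals, and several of them adapt to the size of the disturbance and give efficient algorithms. In such a wider setting Harchaoui et al. showed that a logarithm is necessary. A logarithm is also the general price of estimating a linear functional over a union of convex classes (Cai and Low, 2004).

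We shall show that for real operators, a given bound $c$ and normal errors, both losses disappear once the series is long enough. For non-explosive operators, with $s\delta\le1$ and $n\ge2s^2$, we construct one predictor whose mean square error is at most
$$C\sigma^2\Big(s\delta+\frac{s^3\log n}{n}\Big).$$
No predictor does better than $\sigma^2s\delta/C$, even on Takeuchi's class (Theorem 1). In smoothing, $s\delta$ is replaced by $\delta$ and the roots are unrestricted (Theorem 2). As a consequence, a function satisfying an unknown real differential inequality of given order $s$ and given bound can be estimated at interior points at the classical rate $N^{-2s/(2s+1)}$, with no logarithm. Throughout, $C$ denotes an absolute constant that may change from line to line.

The reason is that a real operator with a root at frequency $\theta$ has another at $-\theta$. Its roots can therefore all collect in one place only near $0$ or $\pi$. The band of frequencies that the predictor must follow narrows as it moves away from these points, and the $l$-th possible band has width about $\delta/\sqrt l$. The largest of the corresponding noise terms is then of the same order as the first.

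In §1 we attach a filter to each operator, and in §2 we combine the filters. In §3 we examine the assumptions, and §4 treats smoothing.

## §1. The Filter Attached to an Operator.

As in Takeuchi's report, $k$ counts backwards in time. Put $Sf(k)=f(k+1)$. Let $\mathcal P_s$ be the set of polynomials with **real** coefficients of the form
$$p(z)=\prod_{i=1}^s(1-\rho_iz),\qquad|\rho_i|\le1 .$$
The $\rho_i$ may be zero, repeated or arbitrarily close to one another.

**Assumption 1.** For some $p\in\mathcal P_s$ we have $|p(S)f(k)|\le c\sigma$ for $0\le k\le n-\deg p$.

Takeuchi's condition is the case $p=(1-z)^s$. We take $\sigma=1$ in the proofs.

On the unit circle write $z=e^{i\theta}$ and $x=\cos\theta$. For a function $F$ on the circle, $\|F\|_2$ is its norm in $L^2(d\theta/2\pi)$, and $\|F\|_1$ is the sum of the moduli of its Fourier coefficients. The latter norm is submultiplicative.

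We want a multiple of $p$ that is close to $1$ and whose quotient by $p$ is not too large. The construction has several steps. The first is known (compare Boyd and Doyle, 1987, and Spijker, 1991).

**(1)** *Let $g=A/D$, where $A$ and $D$ are polynomials of degree at most $s$ and $D$ has no zero in $|z|\le1$. Suppose $|g|\le b$ on the circle. Then $\operatorname{Re}g$ and $\operatorname{Im}g$ each have total variation at most $4sb$ there, and $\|g\|_1\le(4s+1)b$.*

*Proof.* The equation $\operatorname{Re}g=t$ reads $\operatorname{Re}(A\bar D)-t|D|^2=0$. Unless $\operatorname{Re}g$ is constant, it has at most $2s$ solutions. Integrating the number of solutions over $|t|\le b$ bounds the variation, and the same applies to $\operatorname{Im}g$. Hardy's inequality for $g'$ gives $\sum_{k\ge1}|g_k|\le\frac12\int_0^{2\pi}|g'|\,d\theta\le4sb$. Q.E.D.

Fix $p\in\mathcal P_s$. Since $p$ is real,
$$|p(z)|^2=p(z)p(1/z)=\prod_i(1+\rho_i^2-2\rho_ix).\tag{1.1}$$
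A factor with $|\rho_i|<1/2$ has modulus at least $1/4$. For each of the other factors put $x_i=(\rho_i+1/\rho_i)/2$. That factor has modulus $2|\rho_i||x-x_i|\ge|x-x_i|$.

We group the points $x_i$, counted with multiplicity, in the manner of Cartan's lemma on the minimum modulus. Let $1/w$ be a positive integer, to be chosen later, and put $w_j=5^{-4j}w$. At first all points are *free*. For $j=0,1,\dots,J=\lceil\log_2s\rceil$ in turn, visit the multiples $a$ of $w_j$ in $[-1,1]$ from left to right. If at least $s2^{-j}$ free points lie in the closed disc with centre $a$ and radius $2w_j$, all of them cease to be free and form a *group of type* $(j,a)$.

There are at most $2^j$ groups at level $j$. Every disc of radius $w_j$ centred on $[-1,1]$ lies in one of the discs visited. Hence
$$\text{after level }j,\text{ fewer than }s2^{-j}\text{ free points lie within }w_j\text{ of any }x\in[-1,1].\tag{1.2}$$
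In particular, no point of $[-1,1]$ stays free after level $J$. The discs are symmetric about the real axis, so the $\rho_i$ of each group are closed under conjugation.

For a group $G$ of type $(j,a)$ with $g$ points, define on $[-1,1]$
$$P_G(x)=\prod_{i\in G}|x-x_i|,\qquad T_G(x)=\frac{P_G(x)}{P_G(x)+(12w_j)^g}.$$
By (1.1) applied to the group, $P_G$ coincides on $[-1,1]$ with a real polynomial $\pm\prod_G(x-x_i)$.

Let $y_i$, $i\in G$, be the zeros of the polynomial $P_G+(12w_j)^g$. They lie off $[-1,1]$ and are closed under conjugation. Each is within $12w_j$ of a point of $G$, so $|y_i-a|\le14w_j$. Write $y_i=(\tau_i+1/\tau_i)/2$ with $0<|\tau_i|<1$, and put
$$r_G(z)=\kappa_G\prod_{i\in G}\frac{1-\rho_iz}{1-\tau_iz},\qquad\kappa_G=\prod_{i\in G}|\tau_i/\rho_i|^{1/2}.$$
Then $|r_G|^2=T_G\le1$ on the circle.

For an index in no group put $\tau_i=\rho_i$. In this case too $|\tau_i|<1$. Finally let
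$$T_p=\prod_GT_G,\qquad r_p=\prod_Gr_G=\frac{\kappa\,p(z)}{\prod_{i=1}^s(1-\tau_iz)},\qquad\kappa=\prod_G\kappa_G .$$

**(2)** *On the circle, $|r_p/p|\le(1250/\sqrt w)^s$.*

*Proof.* Fix $x\in[-1,1]$. Put $d_i=\max(|x-x_i|,w_j)$ if $x_i$ is in a group of level $j$, and $d_i=|x-x_i|$ if $x_i$ stays free. For every group,
$$P_G(x)+(12w_j)^g\ge\prod_{i\in G}d_i .$$
Indeed, if $|x-a|\le4w_j$ then every $d_i\le6w_j$, and otherwise every $d_i=|x-x_i|$.

By (1.2), fewer than $s2^{-j}$ of the $d_i$ are smaller than $w_j$, and none is smaller than $w_J$. Therefore
$$\sum_i\log^+(w/d_i)\le\log(5^4)\sum_{j=0}^{J}\#\{i:d_i<w_j\}\le s\log(5^8).$$
Together with (1.1) this gives $|p|^2\ge(w/4)^s5^{-8s}T_p$, which is the assertion. Q.E.D.

For a type $(j,a)$ write $|a|=1-lw_j$, where $l$ is a nonnegative integer. Let $\zeta$ and $\bar\zeta$ be the points of the circle with real part $a$, and put
$$\eta=40\sqrt{\frac{w_j}{l+1}},\qquad d(u)=\min(|u-\zeta|,|u-\bar\zeta|).\tag{1.3}$$
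The decrease of $\eta$ with $l$ is what will remove the logarithm.

**(3)** *Let $G$ be a group of type $(j,a)$ with $g$ points.*

*(a) For $i\in G$ we have $d(\rho_i)<\eta$ and $d(\tau_i)<\eta$.*

*(b) We have $0\le-\log\kappa_G\le16g\eta$.*

*(c) If $|z|=1$ and $d(z)\ge\eta$, then $|x-a|\ge14w_j$ and $1-T_G(x)\le2\eta/d(z)$.*

*Proof.* Suppose $d(u)\ge\eta$. The larger of $|u-\zeta|$ and $|u-\bar\zeta|$ is at least $\eta$. It is also at least $\sqrt{1-a^2}\ge\sqrt{lw_j}$. By the first bound when $l=0$, and by the second when $l\ge1$, it exceeds $28w_j/\eta$. Thus
$$|u^2-2au+1|=|u-\zeta||u-\bar\zeta|>28w_j\,d(u)/\eta .\tag{1.4}$$
For $u=\rho_i$ or $u=\tau_i$ the left side is at most $28w_j$. This proves (a).

We have $\kappa_G=r_G(0)\le1$. Since $|y_i|\le15$, we have $|\tau_i|\ge1/31$. Hence $-\log|\tau_i|\le(1-|\tau_i|)/|\tau_i|\le31\eta$, which gives (b).

For $u=z$, (1.4) says that $|x-a|>14w_jd(z)/\eta$. Then $|x-x_i|\ge|x-a|/2$ for $i\in G$, and so
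$$1-T_G\le\min\{1,(24w_j/|x-a|)^g\}\le2\eta/d(z).$$
Q.E.D.

The filter $r_p$ has infinite memory. We make the memory finite by a device of Halász (see Erdélyi, 2016). Suppose $n\ge2s$, and let $M=\lfloor n/(2s)\rfloor$. By Lachance, Saff and Varga (1979), there is a polynomial $H$ of degree at most $M$ such that
$$H(1)=0,\qquad|H|\le1\ \text{ on }|z|\le1,\qquad H(0)=\cos^{M+1}\frac{\pi}{2M+2}\ge e^{-3/M}.$$
Replacing its coefficients by their real parts preserves these properties, so we take $H$ real. By the Parseval and Schwarz relations, $\|H\|_1\le1+\sqrt{M(1-H(0)^2)}<4$. Put
$$H_p(z)=\prod_{i=1}^sH(\tau_iz),\qquad F_p=r_pH_p,\qquad Q_p=F_p/p .$$

**(4)** *$F_p$ and $Q_p$ are real polynomials, $\deg F_p\le n/2$, and*
$$\|F_p\|_1\le20^s,\qquad\|Q_p\|_1\le20^s\Big(\frac{1250}{\sqrt w}\Big)^s,\qquad F_p(0)\ge\exp\Big(-640s\sqrt w-\frac{3s}M\Big).$$

*Proof.* The polynomial $H(\tau_iz)$ is divisible by $1-\tau_iz$, and the $\tau_i$ are closed under conjugation. Also $\tau_i=0$ exactly when $\rho_i=0$, so $\deg F_p\le sM$. The two norm bounds follow from (1), (2), $\|H_p\|_1\le4^s$ and $4s+1\le5^s$. The last bound follows from (3b), since $\eta\le40\sqrt w$. Q.E.D.

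## §2. Minimax Predictor under an Unknown Operator.

We must bound the noise passed by all these filters simultaneously. Regard the complex functions in $L^2(d\theta/2\pi)$ as a real Hilbert space, with inner product $\operatorname{Re}\int F\bar G\,d\theta/2\pi$. Let $W$ be its isonormal Gaussian process. The variables $W(z^k)$ are independent and standard normal, so we may take $U_k=W(z^k)$. For a class $\mathcal F$ put
$$\gamma(\mathcal F)=E\sup_{F\in\mathcal F}|W(F)|,$$
understood as the supremum over finite subclasses. Note that $\|F\|_2\le\sqrt{\pi/2}\,\gamma(\mathcal F)$ for $F\in\mathcal F$.

We use four standard facts. The first three are in Ledoux and Talagrand (1991). The last is Theorem 2.7.5 of van der Vaart and Wellner (1996).

* *Equivalence of moments.* $(E\sup_{\mathcal F}|W|^8)^{1/8}\le C\gamma(\mathcal F)$.
* *Dudley's bound.* If all norms in $\mathcal F$ are at most $R$, and $N(\varepsilon)$ balls of radius $\varepsilon$ cover $\mathcal F$, then $\gamma(\mathcal F)\le C\int_0^R\sqrt{\log2N(\varepsilon)}\,d\varepsilon$.
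* *The Sudakov–Fernique inequality.* If $X$ and $X'$ are centred Gaussian processes and every increment of $X$ has variance at most that of $X'$, then $E\sup X\le E\sup X'$.
* *Monotone functions.* The monotone functions with values in $[0,1]$ satisfy $\log N(\varepsilon)\le C/\varepsilon$ in $L^2$ of any probability measure on the line.

**(5)** *Let the functions of $\mathcal F$ vanish outside a fixed union of at most four arcs of total length $\mu$. Let them be bounded by $b$, and let their real and imaginary parts have variation at most $V$ on each arc, where $V\ge b$. Then $\gamma(\mathcal F)\le C\sqrt{\mu bV}$.*

*Proof.* Writing each part as a difference of monotone functions gives $\log N(\varepsilon\sqrt\mu)\le CV/\varepsilon$ for $\varepsilon\le b$. Dudley's integral is then at most $C\sqrt\mu\int_0^b\sqrt{V/\varepsilon}\,d\varepsilon$. Q.E.D.

**(6)** *Let $\mathcal F_1,\dots,\mathcal F_m$ be classes of functions of modulus at most $1$. Let $\alpha_i>0$ and $\sum\alpha_i\le1$. Then the class of products satisfies*
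$$\gamma(\mathcal F_1\cdots\mathcal F_m-1)\le2\sum_i\alpha_i^{-1/2}\gamma(\mathcal F_i-1).$$

*Proof.* We may adjoin the function $1$ to each class. We have
$$\Big\|\prod F_i-\prod F_i'\Big\|_2^2\le\Big(\sum\|F_i-F_i'\|_2\Big)^2\le\sum\alpha_i^{-1}\|F_i-F_i'\|_2^2 .$$
Apply the Sudakov–Fernique inequality to $X=W(\prod F_i-1)$ and $X'=\sum\alpha_i^{-1/2}W_i(F_i-1)$, where the $W_i$ are independent copies of $W$. The process $X$ is symmetric and vanishes at one index, so $E\sup|X|\le2E\sup X$. Q.E.D.

**(7)** *Let $\mathcal R_{j,a}$ and $\mathcal T_{j,a}$ consist of all the functions $r_G$ and $T_G$ of type $(j,a)$, as $p$ ranges over $\mathcal P_s$. With $\eta$ as in (1.3),*
$$\gamma(\mathcal R_{j,a}-1)\le C\sqrt{s\eta},\qquad\gamma(\mathcal T_{j,a}-1)\le C\sqrt\eta .$$

*Proof.* Divide the circle into the sets
$$A_0=\{d\le12\eta\},\qquad A_m=\{6\cdot2^m\eta<d\le12\cdot2^m\eta\},\quad m\ge1 .$$
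Each $A_m$ consists of at most four arcs, of total length at most $C2^m\eta$. We bound $\gamma$ for the restrictions to each $A_m$ and add the results.

*The class $\mathcal T_{j,a}$.* On $|x-a|\le4w_j$ we have $T_G\le2^{-g}$, and $T_G$ has at most $g$ intervals of monotonicity. On either side of this interval $T_G$ is monotone, because every $|x-x_i|$ is. Hence its variation around the circle is at most $6$.

On $A_m$ with $m\ge1$, (3c) gives $0\le1-T_G\le2^{-m}$. By the monotonicity just noted, the variation on each arc is at most $3\cdot2^{-m}$. By (5), the total is at most $C\sum_{m\ge0}2^{-m}\sqrt{2^m\eta}\le C\sqrt\eta$.

*The class $\mathcal R_{j,a}$.* On $A_0$, (1) and (5) give $C\sqrt{s\eta}$. Now let $m\ge1$ and let $A_m$ be nonempty, so that $\eta<2^{-m}/3$.

The $\rho_i$ and $\tau_i$ of the group can be put into at most two batches. Each batch contains as many $\rho$'s as $\tau$'s and lies within $3\eta$ of one point $\xi\in\{\zeta,\bar\zeta\}$. Indeed, if $|\zeta-\bar\zeta|\le2\eta$, one batch suffices by (3a). Otherwise the discs of radius $\eta$ about $\zeta$ and $\bar\zeta$ are disjoint, and by symmetry each holds half of the $\rho$'s and half of the $\tau$'s.

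Put $v_\xi(z)=3\eta z/(1-\xi z)$, so that $|v_\xi|\le2^{-m-1}$ on $A_m$. In the identity
$$1-uz=(1-\xi z)\Big(1-\frac{u-\xi}{3\eta}\,v_\xi(z)\Big)$$
the first factors cancel within each batch. Expanding the logarithms of the second factors, we find that on $A_m$
$$r_G=e^{L},\qquad L=\log\kappa_G+\sum_{\xi}\sum_{\nu\ge1}b_{\xi\nu}v_\xi^\nu,\qquad|b_{\xi\nu}|\le2s .$$

Put $\Lambda=s2^{-m}$. By (3b), $|\log\kappa_G|\le6\Lambda$. Each term of index $\nu$ has modulus at most $2\Lambda2^{-\nu}$. Thus $|L|\le10\Lambda$. Moreover $\operatorname{Re}L\le0$, and the exponential is 1-Lipschitz in the left half-plane. Hence $|r_G-1|\le\min(2,10\Lambda)$.

Let $\varepsilon\le10\Lambda$ and $\nu_0=\lceil\log_2(20\Lambda/\varepsilon)\rceil$. The terms with $\nu>\nu_0$ contribute at most $\varepsilon/5$ to $L$. Each of the other $2\nu_0+1$ terms is fixed to within $\varepsilon/(10\nu_0)$ by rounding its coefficient to one of at most $(C\nu_0\Lambda/\varepsilon)^2$ values. So in the supremum norm on $A_m$, the functions $L$, and with them the $r_G$, satisfy
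$$\log N(\varepsilon)\le C\log^2(20\Lambda/\varepsilon).$$
Dudley's bound for $A_m$ is therefore
$$C\sqrt{2^m\eta}\int_0^{\min(2,10\Lambda)}\log\frac{20\Lambda}{\varepsilon}\,d\varepsilon\le C\sqrt{2^m\eta}\,\log(1+s2^{-m}).$$
The sum of these quantities over $m$ is at most $C\sqrt{s\eta}$. Q.E.D.

**(8)** *As $p$ ranges over $\mathcal P_s$,*
$$\gamma(\{r_p-1\})^2\le Cs\sqrt w,\qquad\gamma(\{T_p-1\})^2\le C\sqrt w,\qquad\gamma(\{H_p-1\})^2\le\frac{Cs^3\log n}{n}.$$

*Proof.* Let $\mathcal R_j=\{1\}\cup\bigcup_a\mathcal R_{j,a}$. Each value of $l$ belongs to at most two centres $a$. Bound the maximum over $a$ by the $\ell^8$ norm, and use the equivalence of moments, (7) and (1.3):
$$\gamma(\mathcal R_j-1)\le Cs^{1/2}w_j^{1/4}\Big(\sum_{l\ge0}\frac1{(l+1)^2}\Big)^{1/8}\le Cs^{1/2}w^{1/4}5^{-j}.$$
This bound does not depend on the number of centres.

Every $r_p$ is a product containing $2^j$ factors from $\mathcal R_j$ for each $j\le J$. Apply (6), giving each factor of level $j$ the weight $\alpha=4^{-j}/2$. We obtain
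$$\gamma(\{r_p-1\})\le Cs^{1/2}w^{1/4}\sum_j(4/5)^j .$$
The same argument, without the factor $s^{1/2}$, applies to $T_p$.

For the last class, $\|H_p-1\|_2^2\le2-2H_p(0)\le6s/M$. By Bernstein's inequality, $|H(\tau z)-H(\tau'z)|\le M|\tau-\tau'|$. Hence $N(\varepsilon)\le(1+2sM/\varepsilon)^{2s}$. Dudley's bound gives $\gamma^2\le Cs^2\log n/M$, and $M\ge n/(4s)$. Q.E.D.

We can now define the predictor. Put $K=2\cdot10^8$. Choose
$$1/w=\lfloor(K\delta)^{-2}\rfloor\quad\text{if }K\delta\le1,\qquad w=1\quad\text{otherwise}.\tag{2.1}$$
In both cases $\sqrt w\le2K\delta$. For $p,q\in\mathcal P_s$, define weights and a linear predictor by
$$\frac{F_p(z)F_q(z)}{F_p(0)F_q(0)}=1-\sum_{k=1}^na_k(p,q)z^k,\qquad\hat f_{p,q}=\sum_{k=1}^na_k(p,q)Y_k .$$
Then put
$$\hat f(0)=\inf_{p\in\mathcal P_s}\ \sup_{q\in\mathcal P_s}\ \hat f_{p,q}.\tag{2.2}$$
The weights are bounded, so (2.2) is a Lipschitz function of the data. It depends on $n$, $s$ and $c$, but not on $\sigma$.

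Pairwise linear estimators are combined in this way by Juditsky and Nemirovski (2020). The use of products of filters is close to the method of Goldenshluger and Lepski (2008).

**Theorem 1.** *Let the errors be independent $N(0,\sigma^2)$, and let $0<s\delta\le1$ and $n\ge2s^2$. There is an absolute constant $C$ with the following properties.*

*(a) For every $f$ satisfying Assumption 1, the predictor (2.2) has*
$$E(\hat f(0)-f(0))^2\le C\sigma^2\Big(s\delta+\frac{s^3\log n}{n}\Big).$$

*(b) Every predictor has maximum mean square error at least $\sigma^2s\delta/C$ over the subclass $|\Delta^sf|\le c\sigma$.*

*(c) If $s\ge2$, every predictor has maximum mean square error at least $\sigma^2\log n/(Cn)$ under Assumption 1.*

*In particular, if $n/\log n\ge s^2/\delta$, the minimax errors for the unknown operator and for $\Delta^s$ both lie between absolute multiples of $\sigma^2s\delta$.*

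*Proof.* (a) Since $s\sqrt w\le2K$ and $M\ge s$, (4) gives $F_p(0)\ge1/C$ for all $p$.

Let $p_0$ be an operator for which $f$ satisfies the assumption. For every $q$,
$$f(0)-E\hat f_{p_0,q}=\frac{\big[(Q_{p_0}F_q)(S)\,p_0(S)f\big](0)}{F_{p_0}(0)F_q(0)} .$$
The polynomial $Q_{p_0}F_q$ has degree at most $n-\deg p_0$. By (4), the numerator has modulus at most $c(K/\sqrt w)^s$. If $K\delta\le1$, this is at most $c\delta^{-s}=\sqrt\delta$. Otherwise $s<K$, and it is at most $K^K\sqrt\delta$. So the bias of $\hat f_{p_0,q}$ is at most $B=C\sqrt\delta$, whatever $q$ may be.

Let $Z=\sup_{p,q}|\sum a_k(p,q)U_k|$. With $F=F_pF_q=r_pH_pr_qH_q$ we have
$$-\sum_ka_k(p,q)U_k=\frac{W(F-1)+(1-F(0))W(1)}{F(0)},\qquad|1-F(0)|\le\|F-1\|_2 .$$
By (6) with four factors, (8) and the equivalence of moments,
$$EZ^2\le C(s\delta+s^3\log n/n).$$

Since $\hat f_{p,q}=\hat f_{q,p}$,
$$f(0)-B-Z\le\inf_p\hat f_{p,p_0}\le\hat f(0)\le\sup_q\hat f_{p_0,q}\le f(0)+B+Z .$$
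This proves (a).

(b) Let $L_i$ be the Legendre polynomials, and put
$$P(t)=\frac1s\sum_{i<s}(2i+1)L_i(1-2t),\qquad G(t)=P(t)(1-t)_+^s .$$
Then $G(0)=s$, $|G|\le s$ on $[0,1]$, and $\int_0^1G^2\le\int_0^1P^2=1$. The derivative $G^{(s-1)}$ is Lipschitz on $[0,\infty)$.

On $[0,1]$, $G$ is a polynomial of degree less than $2s$. V. Markov's inequality for higher derivatives and Markov's inequality in $L^2$ (see Borwein and Erdélyi, 1995) give
$$|G^{(s)}|\le\frac{2^s(2s)^{2s}}{1\cdot3\cdots(2s-1)}\,s\le(44s)^s,\qquad\int_0^1G'^2\le Cs^4 .$$

Put $m=44s/\delta$, so that $m\ge44s^2$, and let $f(k)=m^{-1/2}G(k/m)$. Then $|\Delta^sf|\le m^{-1/2}\delta^s\le c$ and $f(0)^2=s\delta/44$. Also
$$\sum_{k\ge1}f(k)^2\le\int_0^1G^2+\frac1m\int_0^1|(G^2)'|\le C .$$
Hence every test between $f$ and $-f$ errs, under one of them, with probability at least $1/C$. A predictor with the wrong sign is in error by at least $f(0)$. This proves (b).

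(c) Let $m=\lfloor(n-1)/2\rfloor$ and $f_i(k)=A\cos(2\pi ik/n)$ for $i=1,\dots,m$, where $nA^2/2=\log(m+1)$. Each $f_i$ is annihilated by an operator $1-2(\cos\omega)S+S^2$. The $f_i$ are orthogonal on $\{1,\dots,n\}$.

The $\chi^2$ divergence of the uniform mixture of their laws from the law for $f=0$ is $(e^{nA^2/2}-1)/m=1$. The total variation distance is therefore at most $1/2$. Since $f_i(0)=A$ for all $i$, the maximum mean square error is at least $A^2/16$. Q.E.D.

## §3. Some Discussion of the Assumptions.

For each fixed $s\ge2$, Theorem 1 determines the order of the minimax error throughout its range of $n$ and $c$. That order is $\sigma^2(\delta+\log n/n)$. The dependence on $s$ is determined only for long series, and we do not claim that the power $s^3$ in the second term is best. Our constants are very large, and we give no fast algorithm for (2.2).

*The predictor has to be nonlinear.* For every $A$ and every $z\ge1$, the sequence $Az^k$ satisfies Assumption 1. A linear predictor with bounded error would need $\sum_{k=1}^na_kz^k=1$ for all $z\ge1$, which is impossible.

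*Uncorrelated errors are not enough.* Let $s\ge2$. Let $f$ and $U$ be independent copies of the sequence $\sqrt2\,\sigma\cos(\omega k+\varphi)$, where $\omega$ and $\varphi$ are independent and uniform on $[0,2\pi]$. The errors are uncorrelated with variance $\sigma^2$, and $f$ satisfies Assumption 1. Exchanging $f$ and $U$ changes neither the data nor the joint law. So every predictor has average mean square error at least $\frac14E(f(0)-U_0)^2=\sigma^2/2$.

*The operators have to be real.* This is the content of the next statement.

**(9)** *Allow $f$ and the coefficients of $p$ in Assumption 1 to be complex. Let the real and imaginary parts of the errors be independent $N(0,\sigma^2)$. For each $s$ there is $b_s>0$ such that, for all sufficiently small $c$ and all $n$, the minimax mean square error is at least*
$$b_s\,\sigma^2\delta\,(\log(1/\delta))^{2s/(2s+1)} .$$

*Proof.* Put $A^2=\log m/(2m)$, where $m\ge3$ is the least integer with $s!\,Am^{-s}\le c$. As $c\to0$, $A^2$ has the order stated. The sequence
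$$f_\omega(k)=A(1-k/m)_+^s\,e^{i\omega k}$$
satisfies the condition with $p=(1-e^{-i\omega}z)^s$, and $f_\omega(0)=A$.

Take $\omega$ uniform on $[0,2\pi]$. The $\chi^2$ divergence of the resulting mixture from the law for $f=0$ is $Ee^X-1$, where $X=\sum_{k=1}^n|f_0(k)|^2\cos k\omega$. We have $EX=0$, $|X|\le\frac12\log m$ and $EX^2\le mA^4$. The divergence is therefore at most $m^{3/2}A^4$, which tends to $0$. We conclude as in Theorem 1(c). Q.E.D.

## §4. Application to Smoothing and to Differential Inequalities.

Suppose now that $Y_k$ is observed for $-n\le k\le n$, and that $f(0)$ is to be estimated. The direction of time no longer matters, and we can admit every real operator. Only its scale must be fixed.

**Assumption 2.** For some real polynomial $p$ of degree at most $s$, with $p(0)\ne0$ and $\int_0^{2\pi}\log|p(e^{i\theta})|\,d\theta=0$, we have $|p(S)f(k)|\le c\sigma$ for $-n\le k\le n-\deg p$.

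By Jensen's formula, every member of $\mathcal P_s$ is normalized in this way.

**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$, and let $c>0$ and $n\ge2$. There is an estimator, depending only on $n$, $s$ and $c$, such that under Assumption 2*
$$E(\hat f(0)-f(0))^2\le C\sigma^2\Big(\delta+\frac{s^3\log n}{n}\Big).$$
*If $c\le1$, every estimator has maximum mean square error at least $\sigma^2\delta/C$ over the subclass $|\Delta^sf|\le c\sigma$.*

*Proof.* If $K\delta>1$ or $n<2s$, the estimator $Y_0$ satisfies the upper bound. Otherwise take $w$ from (2.1). For $q\in\mathcal P_s$ put $\Theta_q(z)=F_q(z)F_q(1/z)$, which equals $T_q|H_q|^2$ on the circle. Define weights by
$$1-\Theta_q\Theta_{q'}=\sum_{|k|\le n}a_k(q,q')z^k,$$
and let $\hat f(0)=\inf_q\sup_{q'}\sum a_k(q,q')Y_k$.

Let $p$ be as in Assumption 2. Reflect in the circle those zeros of $p$ that lie inside it. This gives $p_0\in\mathcal P_s$ with $p(z)p(1/z)=p_0(z)p_0(1/z)$. Hence
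$$\Theta_{p_0}(z)=p(z)\cdot Q_{p_0}(z)\cdot(pQ_{p_0})(1/z).$$

Now $pQ_{p_0}=(p\,r_{p_0}/p_0)H_{p_0}$. The first factor is a rational function of the kind in (1), with modulus at most $1$ on the circle. Thus $\|pQ_{p_0}\|_1\le20^s$. By (4), for every $q$,
$$\|\Theta_{p_0}\Theta_q/p\|_1\le20^{4s}(1250/\sqrt w)^s=(K/\sqrt w)^s\le\delta^{-s}.$$
The exponents of this Laurent polynomial lie between $-n$ and $n-\deg p$. So the linear estimator with indices $(p_0,q)$ has bias at most $c\delta^{-s}=\sqrt\delta$.

The noise in the estimator with indices $(q,q')$ is $W(1-\Theta_q\Theta_{q'})$. Complex conjugation preserves $\gamma$. By (6) with six factors and by (8), the supremum of the modulus of this noise has second moment at most $C(\delta+s^3\log n/n)$. The last step in the proof of Theorem 1(a) now gives the upper bound.

For the lower bound let $\phi(t)=\sin t/t=\int_0^1\cos(ut)\,du$, and put $f(k)=\sqrt\delta\,\phi(\delta k)$. Since $|\phi^{(s)}|\le1$, we have $|\Delta^sf|\le c$. Also $f(0)^2=\delta$ and $\sum_{k\in\mathbb Z}f(k)^2=\pi$. Testing $f$ against $-f$ completes the proof. Q.E.D.

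The theorem applies to functions of a continuous variable, with no bound on the coefficients of the operator.

**Corollary.** *Let $g$ be a real function on $[0,1]$ with $g^{(s-1)}$ Lipschitz. Suppose that $|P(d/dt)g|\le L$ almost everywhere for some unknown real monic polynomial $P$ of degree $s$. Let $g(i/N)$, $i=0,\dots,N$, be observed with independent $N(0,\sigma^2)$ errors, where $N\ge2$. There are estimators $\hat g_i$, depending only on $N$, $s$ and $L/\sigma$, such that*
$$E(\hat g_i-g(i/N))^2\le C\left\{L^{\frac2{2s+1}}\Big(\frac{\sigma^2}N\Big)^{\frac{2s}{2s+1}}+\frac{\sigma^2s^3\log N}{1+\min(i,N-i)}\right\}.$$

*Proof.* Let $S$ be the shift by $1/N$, and let $D=d/dt$. For a zero $\lambda$ of $P$ use the identity
$$(e^{-\lambda/N}S-1)g(t)=\int_0^{1/N}e^{-\lambda u}\,(D-\lambda)g(t+u)\,du\qquad\text{if }\operatorname{Re}\lambda\ge0,$$
$$(S-e^{\lambda/N})g(t)=\int_0^{1/N}e^{\lambda(1/N-u)}\,(D-\lambda)g(t+u)\,du\qquad\text{if }\operatorname{Re}\lambda<0 .$$
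The product $p(S)$ of the $s$ operators on the left is real and is normalized as in Assumption 2. The kernels on the right have modulus at most $1$, so $|p(S)g|\le LN^{-s}$.

Apply Theorem 2 with $c=LN^{-s}/\sigma$ and $n=\min(i,N-i)$. When $n\le1$, use the observation itself. Q.E.D.

At interior points the second term is negligible as $N\to\infty$. The first term is the minimax order already for the known operator $(d/dt)^s$, as the function $\phi$ above shows.
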